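\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\KL}{\operatorname{KL}}

\title{Online PAC-Bayes Learning without Exponential Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The online PAC-Bayesian bound of Haddouche and Guedj (2022) allows dependent data and priors that change at every round. Its known proofs rest on an estimate of a conditional exponential moment. We give a proof that needs no such estimate. We divide an affine function of the loss by its conditional mean, which produces a weight of mean exactly one. Markov's inequality, Jensen's inequality and the bounds $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$ then give the theorem in three displays, with its original assumptions and constants. A separate short argument shows that the same bound holds for all values of its scale parameter at once.
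\end{abstract}

\section{Introduction}

A PAC-Bayesian bound compares the expected and observed losses of a randomised predictor, at the price of a divergence from a prior \citep{mcallester1999,catoni2007}. In the classical theory the prior is fixed and the observations are independent. Neither condition suits a learner who receives a stream of data and revises its beliefs along the way.

\citet{hg2022} removed both conditions for bounded losses. They lift the problem to tuples of predictors, apply a general theorem of \citet{rivasplata2020}, and bound the resulting exponential moment through conditional versions of Fubini's theorem and Hoeffding's lemma. \citet{hg2023} later treated unbounded losses with the supermartingale of \citet{bercu2008} and Ville's inequality, which gives a second proof. \citet{chugg2023} turned the supermartingale approach into a general method. Another line of work obtains concentration from fair bets, whose payoffs are affine in the observation \citep{orabona2024,wsr2024}. \citet{jang2023} brought such bets to PAC-Bayes, for iid data and a single prior.

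\textbf{Our contributions.} We prove the main theorem of \citet[Thm.~2.3]{hg2022} from first principles. The proof uses no earlier PAC-Bayesian theorem, no product of predictor spaces and no bound on a moment generating function. It rests on one choice of bet, the ratio in Eq.~\eqref{eq:weight}, which gives the required constant for every $\lambda>0$ with no case distinction. As a complement, we show that $\lambda$ may be chosen after seeing the data.

\textbf{Outline.} Sec.~\ref{sec:main} states the theorem, explains the argument and compares it with earlier ones. Sec.~\ref{sec:more} gives two refinements. Appendix~\ref{app:background} justifies the usual measurability conventions, and Appendix~\ref{app:proofs} contains the proofs. The whole proof of the theorem is Appendix~\ref{app:main}.

\section{The online PAC-Bayesian bound}
\label{sec:main}

\textbf{Framework.} Let $\Zc$ be a measurable data space, $(\Hc,\Sigma_\Hc)$ a measurable predictor space, and $\ell:\Hc\times\Zc\to[0,K]$ a measurable loss, where $K>0$. The sample $S=(z_1,\dots,z_m)$ has an arbitrary law $\mu$ on $\Zc^m$, and $(\F_i)_{i\ge0}$ is a filtration such that $z_i$ is $\F_i$-measurable. We write $\mathcal M_1(\Hc)$ for the probability measures on $\Hc$ and $\E_Q$ for integration over $h\sim Q$. The divergence $\KL(Q\|P)$ is $\E_Q[\log(dQ/dP)]$ if $Q$ is absolutely continuous with respect to $P$, and $+\infty$ otherwise.

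\begin{definition}[\citealp{hg2022}]
A \emph{stochastic kernel} is a map $S\mapsto P(S,\cdot)\in\mathcal M_1(\Hc)$ such that $S\mapsto P(S,B)$ is measurable for each $B\in\Sigma_\Hc$. Kernels $P_1,\dots,P_m$, with $P_1$ data-free, form an \emph{online predictive sequence} when each $S\mapsto P_i(S,B)$ is $\F_{i-1}$-measurable and, for $i\ge2$, $P_i(S,\cdot)$ is absolutely continuous with respect to $P_{i-1}(S,\cdot)$.
\end{definition}

We omit $S$ from the notation and set
\[
L_i(h)=\E[\ell(h,z_i)\mid\F_{i-1}]\in[0,K],
\qquad
p_i(h)=\frac{dP_i}{dP_1}(h).
\]
Both are taken to be $\F_{i-1}\otimes\Sigma_\Hc$-measurable in $(S,h)$. This convention is implicit in the original work and costs no generality (Appendix~\ref{app:background}).

\begin{theorem}
\label{th:main}
Fix a law $\mu$, an online predictive sequence $(P_i)$, $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim\mu$, all $Q_1,\dots,Q_m\in\mathcal M_1(\Hc)$ satisfy
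\begin{equation}
\label{eq:main}
\sum_{i=1}^m\E_{Q_i}[L_i(h)]
\le\sum_{i=1}^m\left(\E_{Q_i}[\ell(h,z_i)]+\frac{\KL(Q_i\|P_i)}{\lambda}\right)
+\frac{\lambda mK^2}{2}+\frac{\log(1/\delta)}{\lambda}.
\end{equation}
\end{theorem}

\begin{remark}
Taking $Q_i=Q_i(S,\cdot)$ for arbitrary stochastic kernels, which may depend on the whole sample, gives exactly Thm.~2.3 of \citet{hg2022}. That statement fixes the kernels in advance. Here one event serves all posteriors, as in \citet{hg2023}.
\end{remark}

See Appendix~\ref{app:main} for the proof.

\textbf{A ratio in place of an exponential.} The argument is built on the weight
\begin{equation}
\label{eq:weight}
w_i(h)=\frac{1+\lambda\,(K-\ell(h,z_i))}{1+\lambda\,(K-L_i(h))}.
\end{equation}
Its denominator is the conditional mean of its numerator. Hence $\prod_i\E_{P_i}[w_i]$ has mean one, and exceeds $1/\delta$ with probability at most $\delta$. The rest is deterministic: $\log w_i(h)$ is at least $\lambda(L_i(h)-\ell(h,z_i))-\lambda^2K^2/2$, and Jensen's inequality passes from $P_i$ to $Q_i$.

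\textbf{Choice of the weight.} The obvious affine weight of mean one is $1+\lambda(L_i(h)-\ell(h,z_i))$. It can be negative when $\lambda K>1$. Even for small $\lambda$ it does not give the constant in Eq.~\eqref{eq:main} in this way, because $\log(1+u)\ge u-u^2/2$ fails for $-1<u<0$. In Eq.~\eqref{eq:weight} we use the nonnegative reward $K-\ell$ and normalise by division. Then $\log(1+u)$ is needed only for $u\ge0$, and both difficulties disappear.

\subsection*{Links with previous approaches}

\textbf{Comparison with earlier proofs.} The online bound of \citet[Sec.~3]{hg2023} has, in place of $K^2$, the squared centred loss plus the conditional variance. With $a=\max(L_i(h),K-L_i(h))$, this sum is at most $a^2+a(K-a)\le K^2$, so their result implies Thm.~\ref{th:main}. The table lists the tools of the three proofs.

\begin{center}
\small
\begin{tabular}{@{}llll@{}}
\toprule
Step & Proof of 2022 & Proof of 2023 & This proof\\
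\midrule
Mean of one factor & conditional Hoeffding & Bercu--Touati & equal to $1$ by linearity\\
Averaging over $P_i$ & conditional Fubini & conditional Fubini & Tonelli\\
From prior to posterior & Rivasplata et al.\ on $\Hc^m$ & change of measure & Jensen on $\Hc$\\
Tail bound & within that theorem & Ville & Markov\\
\bottomrule
\end{tabular}
\end{center}

The main saving is in the first row. The other rows are routine economies: our Jensen step is the usual change of measure inequality, and Tonelli's theorem suffices because we need only an unconditional mean. The earlier proofs could be shortened in those respects too. They would still have to estimate a conditional exponential moment, by one of the two lemmas above or by a second-moment bound as in \citet[App.~E]{rivasplata2020}. Our proof takes only the conditional mean of the loss, which already appears in the statement, and its only calculus is the integration of $1-s\le1/(1+s)\le1$.

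\textbf{Origin of the ingredients.} Combining Jensen's and Markov's inequalities for a weight normalised by its mean is classical; see \citet{zhang2006} and \citet{catoni2007}. A round-by-round change of measure appears in \citet[App.~B.1]{hg2022}, where it is followed by a union bound and costs $m\log(m/\delta)$ instead of $\log(1/\delta)$. Our weight is a coin-betting payoff, with predictable stake $\lambda/(1+\lambda(K-L_i(h)))$. Such payoffs are known to dominate Hoeffding's exponential ones \citep{clerico2024}. \citet{jang2023} relax them through $\log(1+u)\ge u-u^2$, on a restricted range of stakes. The transform $\log(1+\lambda\cdot\text{reward})$ is the logarithmic smoothing of \citet{sakhi2024}, a relative of the estimator of \citet{catoni2012}. \citet{hs2026} use it for sequential off-policy learning with a fixed prior. What we add is the observation that the ratio \eqref{eq:weight} proves the online theorem directly and at full strength.

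\section{Two refinements}
\label{sec:more}

Neither result of this section is needed for Thm.~\ref{th:main}.

\textbf{A smaller constant.} Hoeffding's lemma, applied with the exact range of the loss, would improve the original constant by a factor of four. After a change of scale, the weights \eqref{eq:weight} give this improvement as well.

\begin{corollary}
\label{cor:sharp}
Thm.~\ref{th:main} remains true with $\lambda mK^2/8$ in place of $\lambda mK^2/2$.
\end{corollary}

\textbf{Choosing $\lambda$ from the data.} \citet[Sec.~2]{hg2022} note that tuning $\lambda$ in their bound requires a grid, a device which adds a logarithmic term \citep[see e.g.][]{vanerven2014}. If we keep their constant, no grid is needed.

\begin{corollary}
\label{cor:uniform}
Fix a law $\mu$, an online predictive sequence $(P_i)$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Eq.~\eqref{eq:main} holds simultaneously for all $\lambda>0$ and all $Q_1,\dots,Q_m\in\mathcal M_1(\Hc)$. On that event,
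\[
\sum_{i=1}^m\E_{Q_i}[L_i(h)-\ell(h,z_i)]
\le K\sqrt{2m\left(\sum_{i=1}^m\KL(Q_i\|P_i)+\log\frac1\delta\right)}.
\]
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:more}.

\section{Conclusion}

The online PAC-Bayesian bound follows from a product of mean one and a pointwise estimate of a logarithm. Dependence in the data and adaptivity of the priors are both handled by the single identity \eqref{eq:mean}. The weight does rely on an upper bound for the loss, so this proof does not replace the heavy-tailed results of \citet{hg2023}.

\appendix

\section{Background}
\label{app:background}

We recall why $L_i$ and $p_i$ may be taken jointly measurable. \citet{hg2022} use the first fact in their statement and the second in their Lemma~D.3.

\paragraph{Conditional means.} For a function $\mathbf 1_A(z_i)\mathbf 1_B(h)$, a jointly measurable conditional mean is $\mathbb P(z_i\in A\mid\F_{i-1})\mathbf 1_B(h)$. The existence of such a version is preserved by linear combinations and bounded monotone limits. The monotone class theorem therefore gives one for $\ell$, and we clip it to $[0,K]$. By Fubini's theorem, two jointly measurable versions almost surely agree $P_1$-almost everywhere. The choice thus has no effect on Eq.~\eqref{eq:main} when the divergences are finite.

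\paragraph{Densities.} Doob's theorem \citep[V.58]{dm1982} states that if $\Sigma_\Hc$ is countably generated, a $\mathcal G$-measurable kernel that is absolutely continuous with respect to a fixed probability measure has a $\mathcal G\otimes\Sigma_\Hc$-measurable density. For general $\Sigma_\Hc$, restrict all measures to a countably generated sub-$\sigma$-algebra for which $\ell,L_1,\dots,L_m$ remain jointly measurable. One exists because a product-measurable real function involves only countably many rectangles. Restriction preserves the assumptions and the loss terms, and cannot increase $\KL$. So the restricted bounds imply the unrestricted ones.

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Thm.~\ref{th:main}}
\label{app:main}

\begin{proof}
Let $r_i(h)=\lambda(K-\ell(h,z_i))$ and $\bar r_i(h)=\lambda(K-L_i(h))$, both in $[0,\lambda K]$. Set $w_i=(1+r_i)/(1+\bar r_i)$ and $M_i=\prod_{j\le i}\E_{P_j}[w_j]$, with $M_0=1$.

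For each $h$, the denominator of $w_i(h)$ is the conditional mean of its numerator, so $\E[w_i(h)\mid\F_{i-1}]=1$. Since $M_{i-1}p_i(h)$ is nonnegative and $\F_{i-1}$-measurable, Tonelli's theorem gives
\begin{equation}
\label{eq:mean}
\E[M_i]=\int\E[M_{i-1}p_i(h)w_i(h)]\,P_1(dh)
=\int\E[M_{i-1}p_i(h)]\,P_1(dh)=\E[M_{i-1}].
\end{equation}
Thus $\E[M_m]=1$, and by Markov's inequality $M_m\le1/\delta$ with probability at least $1-\delta$. Fix a sample in this event.

For $u\ge0$, integrating $1-s\le1/(1+s)\le1$ over $[0,u]$ gives $u-u^2/2\le\log(1+u)\le u$. Hence
\begin{equation}
\label{eq:log}
\log w_i(h)\ge r_i(h)-\frac{r_i(h)^2}{2}-\bar r_i(h)
\ge\lambda\big(L_i(h)-\ell(h,z_i)\big)-\frac{\lambda^2K^2}{2}.
\end{equation}

Take any $Q_1,\dots,Q_m$. We may assume that each $\KL(Q_i\|P_i)$ is finite, as otherwise Eq.~\eqref{eq:main} is trivial. The density $q_i=dQ_i/dP_i$ is positive $Q_i$-almost surely, and Jensen's inequality gives
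\begin{equation}
\label{eq:jensen}
\E_{Q_i}[\log w_i]-\KL(Q_i\|P_i)
=\E_{Q_i}\Big[\log\frac{w_i}{q_i}\Big]
\le\log\E_{Q_i}\Big[\frac{w_i}{q_i}\Big]
\le\log\E_{P_i}[w_i].
\end{equation}
Sum over $i$. The right-hand sides add up to $\log M_m\le\log(1/\delta)$. Inserting Eq.~\eqref{eq:log} on the left and dividing by $\lambda$ gives Eq.~\eqref{eq:main}.
\end{proof}

\subsection{Proofs of Sec.~\ref{sec:more}}
\label{app:more}

Write $X_i(h)=L_i(h)-\ell(h,z_i)\in[-K,K]$.

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
In the definition of $w_i$, replace $\lambda$ by $(e^{\lambda K}-1)/K$. Eqs.~\eqref{eq:mean} and~\eqref{eq:jensen} are unaffected. For $u\in[0,1]$, the function $f(s)=\log(1+(e^s-1)u)$ satisfies $f(0)=0$, $f'(0)=u$ and $f''=f'(1-f')\in[0,1/4]$. Therefore $su\le f(s)\le su+s^2/8$. Take $s=\lambda K$. Apply the lower bound to the numerator of $w_i$, with $u=1-\ell(h,z_i)/K$, and the upper bound to its denominator, with $u=1-L_i(h)/K$. This yields
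\begin{equation}
\label{eq:sharp}
\log w_i\ge\lambda X_i-\frac{\lambda^2K^2}{8},
\end{equation}
which we use in place of Eq.~\eqref{eq:log}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Set $t=\log(1/\delta)$, $v=mK^2$, $\lambda_0=\sqrt{8t/v}$ and
\[
\Lambda(\lambda)=\sum_{i=1}^m\log\E_{P_i}\big[e^{\lambda X_i}\big].
\]
For every sample, $\Lambda(0)=0$ and $0\le\Lambda''\le v$, because the second derivative of the $i$-th term is the variance of $X_i$ under a tilt of $P_i$. Use the weights of the previous proof at the single value $\lambda_0$. On the event $M_m\le1/\delta$, which has probability at least $1-\delta$, Eq.~\eqref{eq:sharp} gives
\[
\Lambda(\lambda_0)\le\log M_m+\frac{\lambda_0^2v}{8}\le2t.
\]
Fix a sample in this event and write $\lambda=s\lambda_0$ with $s>0$, so that $\lambda^2v/2=4s^2t$.
\begin{itemize}
\item If $s\le1$, convexity of $\Lambda$ gives $\Lambda(\lambda)\le2st\le t+4s^2t$.
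\item If $s\ge1$, consider $G(\lambda)=\Lambda(\lambda)-\lambda^2v/2$. It is concave, with $G(0)=0$ and $G(\lambda_0)\le-2t$. Hence $G(\lambda)\le sG(\lambda_0)<0$.
\end{itemize}
Thus $\Lambda(\lambda)\le t+\lambda^2v/2$ for every $\lambda>0$. Eq.~\eqref{eq:jensen} also holds with $e^{\lambda X_i}$ in place of $w_i$, so
\[
\sum_{i=1}^m\big(\lambda\E_{Q_i}[X_i]-\KL(Q_i\|P_i)\big)\le\Lambda(\lambda)\le t+\frac{\lambda^2v}{2}
\]
for all $\lambda>0$ and all posteriors. This is Eq.~\eqref{eq:main}. The last claim is trivial if a divergence is infinite, and otherwise follows by taking $\lambda^2=2\big(t+\sum_i\KL(Q_i\|P_i)\big)/v$.
\end{proof}

\end{document}
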